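# Maximum-Volume Alignment: Optimal Margins for Grassmannian Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models trained on low-rank factors need a rule that selects a basis for each factor subspace. No such rule is continuous everywhere. We determine how far from the discontinuities the data can be kept. For $r$-dimensional subspaces of $\mathbb R^n$, orthogonal Procrustes (OP) alignment to the best of $N$ anchors guarantees a margin of order $\sqrt{\log N/(rn)}$. We show that this is not optimal. Among all families of $N$ continuous rules, the best guaranteed margin has order
$$\frac{\min\{(\log N)^{2/3},\ r^{1/4}(\log N)^{1/2}\}}{\sqrt{rn}}$$
whenever $C(rn)^2\le N\le e^{cn\sqrt r}$. A small constant margin takes $e^{\Theta(n\sqrt r)}$ rules, against $e^{\Theta(nr)}$ anchors. The optimum is attained by *maximum-volume alignment*, which selects an anchor by a determinant criterion before applying OP. The matching impossibility result comes from a new Gaussian concentration inequality: Lipschitz functions with $f(XQ)=\det(Q)f(X)$ for all $Q\in\mathrm O(r)$ fluctuate on the scale $r^{-1/2}$, with optimal tail exponent $3/2$. The results extend to Tucker primitives.

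## 1 Introduction

Low-rank factorizations compress matrices and tensors without a trained autoencoder. Their factors are determined only up to rotation, so a model trained on them needs a convention for the basis. DiffATS, introduced by Lyu et al. [1], rotates each factor toward a fixed anchor by OP alignment. They prove that the resulting matrix and tensor Grassmannian primitives (MGPs and TGPs) are homeomorphic encodings under an *anchor-overlap condition*: all principal angles to the anchor are below $90^\circ$.

This condition can hold with very little room. On one of their datasets, the largest observed angle is $89.6^\circ$. A rotation by $0.4^\circ$ then brings that sample to a discontinuity of the encoder. Lyu et al. suggest using several anchors to relax the condition. More generally, an encoder could use $N$ arbitrary continuous branches, so that each input lies well inside the domain of at least one. This leads to our question:

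> *How large a margin can $N$ alignment rules guarantee, and is Procrustes alignment to $N$ anchors the best way to obtain it?*

We answer both parts up to absolute constants. The table summarizes the results; the parameter ranges are given in Sec. 4.

| | Anchored OP | Best possible |
|---|---|---|
| Fraction of subspaces to which one rule gives margin $K/\sqrt{rn}$, for large $K$ | $e^{-\Theta(K^2)}$ | $e^{-\Theta(K^{3/2}+K^2/\sqrt r)}$ |
| Margin guaranteed by $N$ rules, times $\sqrt{rn}$ | $\Theta((\log N)^{1/2})$ | $\Theta(\min\{(\log N)^{2/3},r^{1/4}(\log N)^{1/2}\})$ |
| Rules needed for a small constant margin | $e^{\Theta(nr)}$ | $e^{\Theta(n\sqrt r)}$ |

We make three contributions.

- We prove a concentration inequality for Lipschitz functions that transform by the determinant. It bounds the margin of every basis rule, including learned ones.
- We construct maximum-volume alignment and show that it attains this bound.
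- We determine the optimal guaranteed margin for matrices and tensors. For matrices it exceeds the anchored margin by a factor of order $\min\{(\log N)^{1/6},r^{1/4}\}$.

## 2 Related Works

**Canonicalization and Alignment.** Alignment of Tucker factors to one reference appears in [1] and in the surrogate model of Baghi et al. [2]. Dym et al. [3] rule out continuous canonicalization for several group actions and restore continuity by weighting several poses. These works address whether continuity holds. We study the radius on which it can be guaranteed.

**Principal Angles and Coverings.** Absil et al. [4] give the exact law of the largest principal angle between random subspaces. Szarek [5] determines the metric entropy of the Grassmannian, which governs the number of anchors at small angles. Both concern neighborhoods of an anchor. The domain of a general rule can have any shape and any number of components.

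**Concentration under Symmetry.** The Gromov–Milman inequality [6] on the oriented Grassmannian bounds the fraction in the first row of the table by $Ce^{-cK^2/r}$, which is vacuous for $K\ll\sqrt r$. Symmetry is known to improve variance bounds [7] and transport inequalities [8]. Our proof starts from the classical Gaussian interpolation argument [9]. The new step is an identity, derived from rotation invariance, that controls one column of the gradient along the whole interpolation.

**Random Partitions and Volume.** Partitioning a space by random copies of a cell is a standard device [10]. Deriving the cell from a density or its level sets is the idea behind spherical cubes [11, 12]. Maximum-volume selection is familiar from skeleton approximation [13]. We combine these ideas, using a power of the determinant that grows with the required margin.

## 3 Background

Throughout, $r\ge2$ and $n\ge2r$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

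**Subspaces and OP Alignment.** Let $\mathrm{Stie}(n,r)$ be the set of $n\times r$ matrices with orthonormal columns. Let $\mathrm{Gr}(n,r)$ be the Grassmannian, with Haar probability measure $\mu$. The geodesic distance $\mathrm{dist}(P,P')$ is the Euclidean norm of the vector of principal angles.

For an anchor $A\in\mathrm{Stie}(n,r)$ and an orthonormal basis $V$ of $P$, let $\sigma_1(A,P)\ge\dots\ge\sigma_r(A,P)$ be the singular values of $A^\top V$. These are the cosines of the principal angles. When $\sigma_r>0$, the aligned basis
$$\mathrm{op}(V,A)=VV^\top A\,(A^\top VV^\top A)^{-1/2}$$
depends continuously on $P$ alone [1].

**Rules and Margins.** A *rule* is a continuous map $s:\Omega\to\mathrm{Stie}(n,r)$ on an open set $\Omega\subset\mathrm{Gr}(n,r)$, with $\mathrm{span}\,s(P)=P$. Its *margin* is the 1-Lipschitz function
$$\mathrm{mar}_s(P)=\mathrm{dist}(P,\mathrm{Gr}(n,r)\setminus\Omega).$$
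An *anchored rule* is $\mathrm{op}(\cdot,A)$ on $\{\sigma_r(A,\cdot)>0\}$. Rules $s_1,\dots,s_N$ *guarantee margin $\tau$* if $\max_j\mathrm{mar}_{s_j}(P)\ge\tau$ for every $P$. We write $\tau_{\rm all}(N)$ for the supremum of the margins that $N$ rules can guarantee, and $\tau_{\rm anc}(N)$ for the same supremum over anchored rules.

A rule encodes a rank-$r$ matrix $M$ with row space $P$ as the MGP $(Ms(P),s(P))$. If $M'$ has rank $r$ and row space $P'$, then $\mathrm{dist}(P,P')\le\frac\pi2\|M-M'\|_F/\sigma_r(M)$. Margin $\tau$ therefore certifies continuity of the MGP on the rank-$r$ matrices at distance less than $\frac2\pi\sigma_r(M)\tau$ from $M$.

**Gaussian Matrices.** We use four published facts about matrices with independent standard normal entries.

- **(F1)** [14, Thm. 3.3.4] Let $G_1$ be $\nu\times r$ with $\nu\ge r$, let $G_2$ be $(n-r)\times r$ and independent of $G_1$, and set $W_i=G_i^\top G_i$. The eigenvalues of $W_1(W_1+W_2)^{-1}$ have density on $[0,1]^r$ proportional to
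$$\prod_a x_a^{(\nu-r-1)/2}(1-x_a)^{(n-2r-1)/2}\prod_{a<b}|x_a-x_b|.$$
For $\nu=r$, this is the law of the $\sigma_a(A,P)^2$ when $A$ or $P$ is Haar distributed.
- **(F2)** [15, Prop. 10.2] If $G$ is $(k+p)\times k$ with $k,p\ge2$, then $\mathbb E\|G^\dagger\|_F^2=k/(p-1)$ and $\mathbb E\|G^\dagger\|\le e\sqrt{k+p}/p$. The first identity also holds for $k=1$.
- **(F3)** [16, Thm. 3.3] If $G$ is $r\times r$, then $\mathbb P(\|G^{-1}\|\ge x\sqrt r)\le2.35/x$.
- **(F4)** [17, Thm. II.13] If $G$ is $m\times r$ with $m\ge r$, then $\mathbb E\|G\|\le\sqrt m+\sqrt r$ and $\mathbb P(\sigma_{\min}(G)\le\sqrt m-\sqrt r-t)\le e^{-t^2/2}$.

## 4 Search for Large Margins

For a margin $\tau$, we write
$$K=\tau\sqrt{rn},\qquad \Lambda(K)=K^{3/2}+K^2/\sqrt r .$$
We first study the measure of the set on which one rule has margin $\tau$, and then pass to families of rules. All proofs are in App. A.

### 4.1 How Much Room Does an Anchor Leave?

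The margin of an anchored rule is $\pi/2$ minus the largest principal angle to its anchor. The law of that angle is known [4], and we record the estimates we need.

**Proposition 1.** *Every anchored rule satisfies, for $0<\tau<\pi/2$,*
$$\mu(\mathrm{mar}_s\ge\tau)\le(\cos\tau)^{r(n-r)}\le e^{-K^2/4}.$$
*If $K\ge1$ and $\tau\le1$, then also $\mu(\mathrm{mar}_s\ge\tau)\ge e^{-CK^2}$.*

For example, the reaction-diffusion data of [1] have $(n,r)=(640,16)$ and $10^4$ training samples. Even if every sample serves as an anchor, some subspace has largest principal angle above $87.5^\circ$ to all of them.

### 4.2 Orientation Limits Every Rule

A rule orients each subspace in its domain. This attaches a sign to the distance from the boundary of the domain, and the sign flips when the orientation is reversed. Functions with this symmetry are much more concentrated than general Lipschitz functions.

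**Theorem 2 (Concentration under determinant symmetry).** *Let $f:\mathbb R^{n\times r}\to\mathbb R$ be 1-Lipschitz in the Frobenius norm, with $f(XQ)=\det(Q)f(X)$ for all $Q\in\mathrm O(r)$. For standard Gaussian $X$ and $\lambda\ge0$,*
$$\log\mathbb E\,e^{\lambda f(X)}\le\min\left\{\frac{\lambda^2}{2r}+\frac{\pi\lambda^3}{12\,r^{3/2}},\ \frac{\lambda^2}{2\sqrt r}\right\}.$$
*Consequently, for $\kappa\ge1$,*
$$\mathbb P\left(|f(X)|\ge\frac{\kappa}{\sqrt r}\right)\le2\exp\left(-\max\left\{\frac{\kappa^{3/2}}5,\frac{\kappa^2}{2\sqrt r}\right\}\right).$$

The proof tilts the Gaussian measure by $e^{\lambda f}$ and gradually resamples one column, which brings the mean of $f$ to zero. Initially, that column carries a $1/r$ share of the squared gradient. Rotation invariance limits how much this share can grow.

**Theorem 3 (Margin of an arbitrary rule).** *Every rule satisfies $\mu(\mathrm{mar}_s\ge\tau)\le Ce^{-c\Lambda(K)}$ for $0<\tau\le1$.*

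This is weaker than the anchored bound when $K$ and $r$ are large. The next construction shows that it cannot be improved.

### 4.3 Maximum-Volume Alignment

Fix $\tau$ with $K\ge1$ and $\tau\le1/24$. Set
$$\beta=\lceil10^4(K+K^2/r)\rceil,\qquad b=2\sqrt{r+2rn/\beta}.$$
Draw a pool of independent Haar anchors $A_1,\dots,A_m$. The rule processes a subspace $P=\mathrm{span}\,V$ in three steps.

*Step 1: Screening.* Call an anchor $A$ *eligible at $P$* if $\sigma_r(A,P)\ge2\tau$ and $\sum_a\sigma_a(A,P)^{-2}\le4b^2$.

*Step 2: Anchor selection.* Let $\mathrm{vol}(A,P)=|\det(A^\top V)|$. Set the score $S(A,P)$ equal to $\mathrm{vol}(A,P)$ if $A$ is eligible, and to zero otherwise. Select $A_j$ if its score is positive and strictly larger than all other scores.

*Step 3: Alignment.* Return $\mathrm{op}(V,A_j)$.

The domain is the union over $j$ of the interior of the set where $A_j$ is selected. These interiors are disjoint and OP is continuous on each, so the three steps define a single rule.

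**Analysis of Maximum-Volume Alignment.** The exponent $3/2$ comes from two scales. Weighting Haar measure by $\mathrm{vol}^\beta$, with $\beta\lesssim r$, raises the smallest cosine to about $\beta/\sqrt{rn}$. The logarithm of the weight then has a gradient of size only $\sqrt{\beta rn}$. For $\beta\asymp K$, it changes by $O(K^{3/2})$ across a ball of radius $\tau$.

**Theorem 4 (Optimality of maximum-volume alignment).** *Let $K\ge1$ and $\tau\le1/24$. There is a finite pool size $m=m(n,r,\tau)$ such that, for every fixed $P$, the rule has margin at least $\tau$ at $P$ with probability at least $e^{-C\Lambda(K)}$. In particular, some pool gives $\mu(\mathrm{mar}_s\ge\tau)\ge e^{-C\Lambda(K)}$.*

Thm. 3 is deduced from Thm. 2, so this also shows that both tail exponents in Thm. 2 are optimal up to constants. Combining the bounds answers our question.

**Theorem 5 (Optimal guaranteed margin).** *There are absolute constants $C_0,c_0>0$ such that, whenever $C_0(rn)^2\le N\le e^{c_0n\sqrt r}$,*
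$$\tau_{\rm anc}(N)\asymp\sqrt{\frac{\log N}{rn}},\qquad
\tau_{\rm all}(N)\asymp\frac{\min\{(\log N)^{2/3},\ r^{1/4}(\log N)^{1/2}\}}{\sqrt{rn}}.$$
*For $n\ge C_0$, the least number of rules that guarantee margin $1/48$ is $e^{\Theta(n\sqrt r)}$. The least number of anchored rules is $e^{\Theta(nr)}$.*

### 4.4 Margins of Tensor Primitives

A TGP aligns the factor subspaces of $D$ modes, with dimensions $n_k\ge2r_k\ge4$. A *tensor rule* continuously selects bases for all $D$ subspaces on an open subset of $\prod_k\mathrm{Gr}(n_k,r_k)$. Each basis may depend on all the subspaces. Margins are measured in the Riemannian product metric. An anchored tensor rule uses one anchor per mode, as in [1].

**Theorem 6 (Optimal TGP margin).** *Suppose $C_0(r_kn_k)^2\le N\le e^{c_0n_k\sqrt{r_k}}$ for every $k$. The best margin guaranteed by $N$ tensor rules has order*
$$\min_k\frac{\min\{(\log N)^{2/3},\ r_k^{1/4}(\log N)^{1/2}\}}{\sqrt{r_kn_k}}.$$
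*For anchored tensor rules it has order $\min_k\sqrt{\log N/(r_kn_k)}$. All constants here, including $C_0$ and $c_0$, depend only on $D$.*

Thus, for a fixed number of modes, coupling them gains at most a constant factor.

## 5 Conclusion and Discussion

We determined the largest margin that a family of continuous basis rules can guarantee. Anchored OP misses the optimum by an unbounded factor, and selecting anchors by volume attains it. With polynomially many branches, every encoder that chooses bases from subspaces has worst-case margin at most $(rn)^{-1/2}$ up to logarithms.

The results have three limits. First, $N$ counts continuous branches, and each optimal branch uses a large pool, so the gain does not reduce the number of stored anchors. Second, the bounds concern Haar-distributed or worst-case subspaces; concentrated datasets can have larger margins. Third, the constants are not optimized, and we make no claim about sample quality in diffusion training. We leave open the range $N\ll(rn)^2$ and the version in which distance is the largest principal angle.

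## A Proofs

### A.1 Proof of Proposition 1

The largest principal angle $\theta_{\max}$ to the anchor is 1-Lipschitz, and rotating one principal vector increases it to $\pi/2$ at unit speed. Hence the margin is $\pi/2-\theta_{\max}$.

Put $y_a=\sin^2\theta_a$. The margin is at least $\tau$ exactly when every $y_a\le\cos^2\tau$. By (F1), the density of $y$ is proportional to
$$\prod_a y_a^{(n-2r-1)/2}(1-y_a)^{-1/2}\prod_{a<b}|y_a-y_b|.$$
Rescaling each $y_a$ by $\cos^2\tau$ gives
$$\mu(\mathrm{mar}_s\ge\tau)=(\cos\tau)^{r(n-r)}\ \mathbb E\prod_a(1+\sin^2\tau\,\tan^2\theta_a)^{-1/2}.\tag{1}$$
The upper bound follows from $\cos\tau\le e^{-\tau^2/2}$ and $n-r\ge n/2$.

For the lower bound, the $\tan^2\theta_a$ are distributed as the eigenvalues of $W_1^{-1}W_2$, with $\nu=r$. Concavity of $\log\det$ and $\mathbb EW_2\preceq nI$ give
$$\mathbb E\log\det(I+\tau^2W_1^{-1}W_2)\le\mathbb E\sum_a\log\bigl(1+\tau^2n/\lambda_a(W_1)\bigr).$$
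The $r-2$ largest eigenvalues of $W_1$ dominate those of a principal submatrix of size $r-2$. By (F2), their terms contribute at most $\tau^2n(r-2)\le K^2$.

Each of the two remaining terms is at most $\log(1+K^2)+\log(1+\|G_1^{-1}\|^2/r)$. By (F3), this has expectation at most $CK^2$. Jensen's inequality in (1), together with $\cos\tau\ge e^{-\tau^2}$ for $\tau\le1$, completes the proof. ∎

### A.2 Proof of Theorem 2

Convolution with a small isotropic Gaussian preserves the hypotheses and approximates $f$ uniformly. We may therefore assume that $f$ is smooth, with bounded derivatives of every positive order. This justifies all differentiations below.

**Setup.** Let $\psi(\lambda)=\log\mathbb Ee^{\lambda f}$ and $\rho=e^{\lambda f-\psi(\lambda)}$. Then $\mathbb E\rho=1$, $\nabla\rho=\lambda\rho\nabla f$, and $\rho(XQ)=\rho(X)$ for $Q\in\mathrm{SO}(r)$.

Write $\nabla_j$ for the gradient in column $j$, and define the $r\times r$ matrix $B=(\nabla f)^\top\nabla f$. Since $\nabla f(XQ)=\det(Q)\nabla f(X)Q$, we have
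$$B(XQ)=Q^\top B(X)Q,\qquad B\succeq0,\qquad\mathrm{tr}\,B\le1.$$
In particular $B^2\preceq B$. Quarter-turn rotations show that $\mathbb E[\rho B_{jj}]$ does not depend on $j$, so
$$\mathbb E[\rho(X)B_{11}(X)]\le1/r.\tag{2}$$

**Resampling one column.** Write $X=(x_1,\dots,x_r)$, and let $\xi\in\mathbb R^n$ be an independent standard Gaussian vector. For $\theta\in[0,\pi/2]$, put
$$w=x_1\cos\theta+\xi\sin\theta,\qquad w'=-x_1\sin\theta+\xi\cos\theta,\qquad Y=(w,x_2,\dots,x_r).$$
Let $h(\theta)=\mathbb E[\rho(X)f(Y)]$. Then $h(0)=\psi'(\lambda)$. Also $h(\pi/2)=0$, because $f$ is odd in its first column.

The vector $w'$ is independent of $Y$, and $x_1=w\cos\theta-w'\sin\theta$. Gaussian integration by parts in $w'$ gives
$$h'(\theta)=\mathbb E[\rho(X)\langle\nabla_1f(Y),w'\rangle]=-\lambda\sin\theta\ \mathbb E[\rho(X)\langle\nabla_1f(X),\nabla_1f(Y)\rangle].$$
Set $q=\mathbb E[\rho(X)B_{11}(Y)]\le1$. By Cauchy–Schwarz and (2),
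$$|h'(\theta)|\le\lambda\sin\theta\,\sqrt{q/r}.\tag{3}$$

**The rotation identity.** Fix $j\ge2$. Replace $(w,x_j)$ by
$$(w\cos\varphi+x_j\sin\varphi,\ -w\sin\varphi+x_j\cos\varphi),$$
keeping $w'$ and the other columns of $Y$ fixed. This preserves the joint Gaussian law, and hence $\mathbb E[\rho(X)B_{1j}(Y)]$.

Differentiate at $\varphi=0$. By equivariance, the derivative of $B_{1j}(Y)$ is $B_{jj}(Y)-B_{11}(Y)$. The columns of $X$ have velocities
$$\dot x_1=x_j\cos\theta,\qquad\dot x_j=-x_1\cos\theta-\xi\sin\theta.$$
The terms containing $\cos\theta$ form an infinitesimal rotation of $X$, which leaves $\rho$ unchanged. The derivative of $\rho(X)$ is therefore $-\lambda\sin\theta\,\rho(X)\langle\nabla_jf(X),\xi\rangle$. Thus
$$\mathbb E[\rho(X)(B_{jj}-B_{11})(Y)]=\lambda\sin\theta\ \mathbb E[\rho(X)B_{1j}(Y)\langle\nabla_jf(X),\xi\rangle].\tag{4}$$

Sum (4) over $j\ge2$. The left side becomes $\mathbb E[\rho(X)\,\mathrm{tr}\,B(Y)]-rq$. For the right side, note that $\sum_jB_{1j}^2=(B^2)_{11}\le B_{11}$. Since $\xi$ is independent of $X$,
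$$\mathbb E\Bigl[\rho(X)\sum_j\langle\nabla_jf(X),\xi\rangle^2\Bigr]=\mathbb E[\rho(X)\,\mathrm{tr}\,B(X)]\le1.$$
Cauchy–Schwarz now yields $rq\le1+\lambda\sin\theta\sqrt q$, and so
$$\sqrt q\le\min\left\{\frac1{\sqrt r}+\frac{\lambda\sin\theta}{r},\ 1\right\}.$$

**Conclusion.** Insert this into (3) and integrate over $\theta$:
$$\psi'(\lambda)\le\min\left\{\frac\lambda r+\frac{\pi\lambda^2}{4r^{3/2}},\ \frac\lambda{\sqrt r}\right\}.$$
Integrating from $\psi(0)=0$ proves the first claim.

For the tails, apply the exponential Markov inequality to $f$ and $-f$. Taking $\lambda=\sqrt{\kappa r}$ in the first bound gives an exponent of at most $-(1-\frac12-\frac\pi{12})\kappa^{3/2}\le-\kappa^{3/2}/5$. Taking $\lambda=\kappa$ in the second gives $-\kappa^2/(2\sqrt r)$. ∎

### A.3 Proof of Theorem 3

Let $\widetilde\Omega$ be the open set of rank-$r$ matrices $X\in\mathbb R^{n\times r}$ with $\mathrm{span}\,X\in\Omega$. On this set, define
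$$f(X)=\mathrm{sign}\det\bigl(s(\mathrm{span}\,X)^\top X\bigr)\cdot\inf_{Z\notin\widetilde\Omega}\|X-Z\|_F,$$
and let $f=0$ elsewhere. The sign is locally constant on $\widetilde\Omega$, so a segment joining points of opposite signs leaves $\widetilde\Omega$. It follows that $f$ is 1-Lipschitz. Also $f(XQ)=\det(Q)f(X)$.

Suppose that $\sigma=\sigma_{\min}(X)>0$ and $\mathrm{mar}_s(\mathrm{span}\,X)\ge\tau$. If $\|H\|_F<\sigma\tau/2$, then $\sigma_{\min}(X+tH)\ge\sigma/2$ for $t\in[0,1]$. The span of $X+tH$ moves at speed at most $\|H\|_F/\sigma_{\min}(X+tH)<\tau$, so it stays in $\Omega$. Hence $|f(X)|\ge\sigma\tau/2$.

For Gaussian $X$, the span is Haar distributed and independent of $\sigma$. There is an absolute $c_1>0$ with $\mathbb P(\sigma\ge c_1\sqrt n)\ge1/2$. For large $n$ this follows from (F4), and the finitely many remaining pairs $(n,r)$ are covered by decreasing $c_1$. Therefore
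$$\mu(\mathrm{mar}_s\ge\tau)\le2\,\mathbb P\left(|f(X)|\ge\frac{c_1K}{2\sqrt r}\right).$$
If $c_1K/2\ge1$, Thm. 2 gives the claim. Otherwise $\Lambda(K)$ is bounded, and the claim holds after increasing $C$.### A.4 Proof of Theorem 4

Fix $P$, and abbreviate $\sigma_a=\sigma_a(A,P)$. Call $A$ *good* if $\sigma_r\ge3\tau$ and $\sum_a\sigma_a^{-2}\le b^2$.

**Scores on a ball.** Let $\mathrm{dist}(P,P')\le\tau$ and $\sigma'_a=\sigma_a(A,P')$. The two subspaces have orthonormal bases at Frobenius distance at most $\tau$. Mirsky's inequality for singular values gives $\|\sigma-\sigma'\|_2\le\tau$.

If $A$ is good, then $\sigma'_a\ge2\sigma_a/3$ for all $a$, so $A$ is eligible at $P'$. If $A$ is eligible at $P'$, then $\sigma_a\ge\sigma_a'/2$ for all $a$, and
$$|\log\mathrm{vol}(A,P)-\log\mathrm{vol}(A,P')|\le\sum_a\frac{2|\sigma_a-\sigma_a'|}{\sigma_a'}\le4b\tau.$$
Consequently $L(A)\le S(A,P')\le U(A)$ throughout the ball, where
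$$L(A)=e^{-4b\tau}\,\mathrm{vol}(A,P)\,\mathbf 1\{A\text{ is good}\},\qquad U(A)=e^{4b\tau}\,\mathrm{vol}(A,P).$$

**Weighting by volume.** Let $\mathbb P_\beta$ be the law of $A$ with density proportional to $\mathrm{vol}(A,P)^\beta=\prod_a(\sigma_a^2)^{\beta/2}$. This weight changes $\nu=r$ to $\nu=r+\beta$ in (F1). The numbers $\sigma_a^{-2}-1$ are then distributed as the nonzero squared singular values of $G_2G_1^\dagger$. By (F2) and (F4),
$$\mathbb E_\beta\sum_a\sigma_a^{-2}=r+\frac{r(n-r)}{\beta-1}\le\frac{b^2}4,$$
$$\mathbb E_\beta\,\sigma_r^{-1}\le1+\mathbb E\|G_2\|\,\mathbb E\|G_1^\dagger\|\le1+\frac{4\sqrt{n(r+\beta)}}\beta.$$
Markov's inequality gives $\mathbb P_\beta(\sum_a\sigma_a^{-2}>b^2)\le1/4$, and
$$\mathbb P_\beta(\sigma_r<3\tau)\le3\tau+12\left(\frac K\beta+\frac K{\sqrt{r\beta}}\right)\le\frac18+12(10^{-4}+10^{-2})<\frac14.$$
Thus $\mathbb P_\beta(A\text{ is good})\ge1/2$. In terms of Haar measure, this says
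$$\mathbb EL^\beta\ge\delta\,\mathbb EU^\beta,\qquad\delta=\tfrac12e^{-8\beta b\tau}.\tag{5}$$
Since $K\le n$ and $K^2/r\le n$, we have $\beta\le Cn$, and hence $b\le C\sqrt{rn/\beta}$. It follows that $\beta b\tau\le CK\sqrt\beta\le C\Lambda(K)$.

**Choosing the pool size.** Expand both moments in (5) as $\mathbb EZ^\beta=\int_0^\infty\beta t^{\beta-1}\mathbb P(Z>t)\,dt$. There must be a level $t>0$ with
$$p:=\mathbb P(U>t)>0,\qquad\mathbb P(L>t)\ge\delta p.$$
By rotation invariance, the same $t$ and $p$ work for every $P$. Set $m=\lceil1/(2p)\rceil$.

Let $E_j$ be the event that $L(A_j)>t$ and $U(A_i)\le t$ for all $i\ne j$. On $E_j$, the rule selects $A_j$ throughout the ball, so its margin at $P$ is at least $\tau$. The events are disjoint, and
$$\sum_j\mathbb P(E_j)\ge m\delta p(1-p)^{m-1}\ge\frac\delta2\bigl(1-(m-1)p\bigr)\ge\frac\delta4\ge e^{-C\Lambda(K)}.$$
Averaging over $P$ gives the last claim. ∎

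### A.5 Proof of Theorem 5

**Upper bounds on the margin.** If $N$ rules guarantee margin $\tau$, one of them has $\mu(\mathrm{mar}_s\ge\tau)\ge1/N$. For anchored rules, Prop. 1 gives $K^2\le4\log N$. For arbitrary rules, Thm. 3 gives
$$c\,\Lambda\bigl(\min\{\tau,1\}\sqrt{rn}\bigr)\le\log(CN).\tag{6}$$
Since $\Lambda(\sqrt{rn})\ge n\sqrt r$, a small enough $c_0$ forces $\tau<1$. Then (6) yields both $K\le C(\log N)^{2/3}$ and $K\le Cr^{1/4}(\log N)^{1/2}$.

**A covering argument.** Suppose a random rule has margin at least $\tau$ at each fixed subspace with probability at least $p$, where $(rn)^{-1/2}\le\tau\le1$.

We have $\mathrm{dist}(\mathrm{span}\,V,\mathrm{span}\,V')\le\frac\pi2\|V-V'\|_F$. The volume bound in $\mathbb R^{n\times r}$ therefore gives a $\tau/2$-net of $\mathrm{Gr}(n,r)$ of size at most
$$(C\sqrt r/\tau)^{rn}\le e^{Crn\log(rn)}.$$
The probability that $N$ independent copies of the rule all fail at a given net point is at most $e^{-Np}$. Margins are 1-Lipschitz, so some $N$ copies guarantee margin $\tau/2$ provided that
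$$Np>Crn\log(rn).\tag{7}$$

**Lower bounds on the margin.** For anchored rules, take $K=c_2\sqrt{\log N}$ and Haar anchors. For arbitrary rules, take
$$K=c_2\min\{(\log N)^{2/3},\ r^{1/4}(\log N)^{1/2}\}$$
and maximum-volume alignment. If $c_2$ is small and $C_0$ is then chosen large, we have $\tau\le1/24$ and $K\ge1$. Prop. 1 and Thm. 4, respectively, give $p\ge N^{-1/3}$. Condition (7) follows from $N\ge C_0(rn)^2$.

**Constant margin.** For fixed $\tau$, we have $K^2\asymp nr$. We also have $\Lambda(K)\asymp n\sqrt r$, because $(rn)^{3/4}\le n\sqrt r$. The lower bounds on the number of rules follow from Prop. 1 and (6) with $\tau=1/48$. The upper bounds follow from (7) with $\tau=1/24$. ∎

### A.6 Proof of Theorem 6

For the upper bound, fix the subspaces in all modes except mode $k$. Each tensor rule restricts to a rule on $\mathrm{Gr}(n_k,r_k)$. Restriction does not decrease the margin, and an anchored rule restricts to an anchored or empty rule. Apply Thm. 5 and minimize over $k$.

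For the lower bound, use independent random rules in the $D$ modes. Choose their margins $\tau_k$ as in App. A.5, decreasing $c_2$ so that each mode succeeds with probability at least $N^{-1/(3D)}$. All modes then succeed at a fixed tuple with probability at least $N^{-1/3}$.

The product of the $\tau_k/2$-nets has logarithmic size at most $C\sum_kr_kn_k\log(r_kn_k)$. This is below $N^{2/3}$ when $C_0$ is large. Hence there are $N$ product rules such that, at every tuple, one of them has margin at least $\tau_k/2$ in every mode $k$. The margin of a product rule is the minimum of its modewise margins, so these rules guarantee $\frac12\min_k\tau_k$. ∎
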